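# Stochastic Kriging from CVaR Outputs Alone Needs Exponentially Many Replications to Beat Their Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a stochastic kriging metamodel is built from conditional value-at-risk (CVaR) estimates, each based on $m$ simulated losses, their bias adds a term of order $m^{-2}$ to the mean squared error of prediction. Chen and Kim derived this term for the standard predictor. We ask whether any other use of the same outputs can remove it. Take a loss distribution with an exponential moment and a bounded density that is analytic and positive near the $p$-quantile, and let $pm$ be an integer. For large $m$, we construct a small smooth perturbation that moves the CVaR by at least $c/m$ but moves the law of its estimator by at most $e^{-cm}$ in total variation. Hence, in the worst case over such perturbations, every predictor based on these outputs pays the $m^{-2}$ term unless the number of outputs is exponential in $m$. For a fixed design, and perturbations confined to a small neighborhood of the quantile, exponentially many replications also suffice. If the value-at-risk output of each replication is retained, an explicit correction removes the term for any number of replications. We extend the lower bound to two-level simulation.

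**Keywords:** Stochastic kriging; Conditional value-at-risk; Minimax lower bound; Nested simulation; Budget allocation

## 1 Introduction

A simulation metamodel is usually fitted to one number per replication. When the response is a risk measure, that number is a nonlinear function of a finite sample, and it is biased. Given a budget of $N=nm$ at each design point, the analyst must then choose between the number of replications $n$ and the sample size $m$.

Chen and Kim [2014] study this choice for the stochastic kriging predictor of Ankenman et al. [2010]. They show that a bias of order $m^{-\alpha}$ adds a term of order $m^{-2\alpha}$ to the mean squared error (MSE), and their allocation rules balance this term against others. In their first example the responses are value-at-risk (VaR) and CVaR, both with $\alpha=1$.

Their analysis leaves open whether the bias term belongs to the predictor or to the data. The bias and the sampling error of an actual estimator come from the same loss distribution. The shape of the output distribution, which many replications reveal, may therefore determine the bias. For VaR it does. The probability that an order statistic falls below the true quantile is known, so a suitable empirical quantile of the outputs is consistent even for fixed $m$. See Rousseeuw and Bassett [1990] and Humbert et al. [2023] for uses of this device. One might expect the same for CVaR.

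The closest lower bounds we know come from divide-and-conquer estimation. Zhang et al. [2013] and Volgushev et al. [2019] show that the subsample size limits the accuracy of an *average* of subsample estimates. For quantile regression, the latter authors prove that the average can match the full-sample estimator only with $o(N^{1/2})$ subsamples. Such results do not restrict other ways of combining the estimates, and the VaR example shows that the distinction matters. Minsker and Strawn [2017] give upper bounds for nonlinear combinations. Bias corrections for CVaR, such as those in Kim and Hardy [2007] and Chen and Kim [2016], go back to the individual losses.

The objective of this paper is to settle the question for CVaR. We work in a small smooth neighborhood of any loss distribution satisfying Assumption 1 below, with a common large sample size $m$ such that $pm$ is an integer. Our findings are as follows.

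- No predictor based on CVaR outputs alone improves the order $m^{-2}$ of the bias term, as long as there are at most $e^{cm}$ outputs. This holds for every design.
- For a fixed design and a sufficiently localized neighborhood, $e^{Cm}$ replications do improve it. The threshold is therefore exponential in $m$.
- If each replication also reports its VaR estimate, the term can be removed for every $n$.

The main step is the construction of two loss distributions whose CVaRs differ by an amount comparable to the bias, while their CVaR estimators have exponentially close laws.

The paper is organized as follows. Section 2 reviews stochastic kriging and CVaR estimation. Section 3 presents the main results and an example. Section 4 treats two-level simulation, and Section 5 concludes. All proofs are in the Appendix.

## 2 A Review on Stochastic Kriging and CVaR Estimation

We use the constant trend model
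$$Y(x)=\beta+M(x),$$
where $\beta$ is unknown and $M$ is a mean zero Gaussian random field with known covariance. The design points are $x_1,\dots,x_k$ and the prediction point is $x_0$. The covariance matrix of $M(x_1),\dots,M(x_k)$ is assumed positive definite.

If the $Y(x_i)$ were observed exactly, the best linear unbiased predictor would be $\sum_i w_iY(x_i)$, for weights with $\sum_iw_i=1$. Following Chen and Kim [2014], we denote its MSE by $\mathrm{MSE}_\infty$ and measure performance by the excess over it. If $\hat Y_i=Y(x_i)+e_i$ with errors independent of $M$, then
$$\mathrm{MSE}\Big(\sum_iw_i\hat Y_i\Big)=\mathrm{MSE}_\infty+\mathbb E\Big(\sum_iw_ie_i\Big)^2. \tag{1}$$

Fix $p\in(0,1)$. A distribution $F$ with quantile function $Q$ has VaR $q=Q(p)$ and CVaR
$$c_p(F)=\frac1{1-p}\int_p^1Q(u)\,du .$$
We write $m$ for the sample size that Chen and Kim call $n_s$. **Throughout, $r=pm$ is an integer**, and $j=m-r$. From an i.i.d. sample $Z_1,\dots,Z_m$, the usual VaR and CVaR estimators are
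$$V=Z_{r:m},\qquad T=\frac1j\sum_{h>r}Z_{h:m}=\min_x\Big\{x+\frac1j\sum_{h=1}^m(Z_h-x)^+\Big\}. \tag{2}$$
The last expression is that of Rockafellar and Uryasev [2000], and its minimum is attained at $V$. We also need two known functions on $[0,1]$:
$$G(u)=\Pr\{\mathrm{Bin}(m,u)\ge r\},\qquad \psi(u)=\mathbb E\big(\mathrm{Bin}(m,u)/m-p\big)^+-(u-p)^+ .$$
Notice that $V$ has distribution function $G\circ F$.

## 3 Prediction from Biased CVaR Estimates

### 3.1 The model

We fix a reference distribution $F_0$ with quantile function $Q_0$.

**Assumption 1.** *The distribution $F_0$ has a bounded density that is real analytic and positive near $Q_0(p)$. Moreover, $\int e^{\eta|x|}\,dF_0(x)<\infty$ for some $\eta>0$.*

Choose any interval $J=[p-\delta,p+\delta]\subset(0,1)$ on a neighborhood of which $Q_0$ is analytic with positive derivative. Choose also any integer $\ell\ge2$ and any $0<\epsilon\le\min\{1,\frac12\min_JQ_0'\}$. Let $\mathcal F$ consist of the distributions with quantile function $Q_0+h$, where $h\in C^\ell$ is supported in $J$ and
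$$\max_{0\le i\le\ell}\|h^{(i)}\|_\infty\le\epsilon .$$
A lower bound over $\mathcal F$ holds over every larger class. The symbols $c$, $C$ and $m_0$ denote positive constants that depend only on $p$ and $\mathcal F$ and may change from line to line.

A simulated loss at $x_i$ is $Y(x_i)+Z-c_p(F_i)$, where $Z\sim F_i$ for an unknown $F_i\in\mathcal F$. Its CVaR is thus $Y(x_i)$. All draws of $Z$ are independent of each other and of $M$. The $l$th replication at $x_i$ returns
$$\mathcal Y_l(x_i)=Y(x_i)+T_{il}-c_p(F_i),\qquad l=1,\dots,n, \tag{3}$$
where $T_{il}$ is distributed as $T$ under $F_i$. This is model (7) of Chen and Kim [2014], with the bias and error distribution of the actual estimator.

Define the minimax excess MSE by
$$\mathrm{EMSE}(n,m)=\inf_{\hat Y}\ \sup_{\beta\in\mathbb R,\ F_1,\dots,F_k\in\mathcal F}\mathbb E\big(\hat Y-Y(x_0)\big)^2-\mathrm{MSE}_\infty .$$
The infimum runs over all measurable functions of the $kn$ outputs (3). It includes stochastic kriging with any parameter estimates computed from those outputs.

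### 3.2 Analysis of the minimax error

We first record the behavior of one output. The leading term of its bias is known [Trindade et al., 2007]; we need a uniform version and an exact formula.

**Lemma 1.** *Under Assumption 1, write $T=q+j^{-1}\sum_h(Z_h-q)^+-W$. Uniformly over $F\in\mathcal F$, we have $\mathbb EW^2\le Cm^{-2}$ and*
$$c_p(F)-\mathbb ET=\mathbb EW=\frac1{1-p}\int\psi(F(x))\,dx=\frac{pQ'(p)}{2m}+o(m^{-1}).$$

Next we adapt Le Cam's two-point method [see Tsybakov, 2009] to the metamodel. Let $P_F$ be the law of $T$ under $F$, and let $d_{TV}$ be the total variation distance.

**Lemma 2.** *For every design and all $F,\tilde F\in\mathcal F$,*
$$\mathrm{EMSE}(n,m)\ge\tfrac14\big(c_p(F)-c_p(\tilde F)\big)^2\Big(1-d_{TV}\big(P_F^{\otimes kn},P_{\tilde F}^{\otimes kn}\big)\Big).$$

#### 3.2.1 CVaR outputs only

The following construction is the central result of the paper.

**Proposition 1.** *Under Assumption 1, for every $m\ge m_0$ there is $F^{(m)}\in\mathcal F$ such that*
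$$c_p(F^{(m)})-c_p(F_0)\ge\frac cm\qquad\text{and}\qquad d_{TV}\big(P_{F^{(m)}},P_{F_0}\big)\le e^{-cm}.$$

To develop some intuition, notice from Lemma 1 that correcting the bias amounts to learning $Q'(p)$. A formal expansion shows that the third cumulant of $T$ is, to leading order, proportional to
$$\kappa_3\big((Z-q)^+\big)-3Q'(p)\big(p\,\mathbb E(Z-q)^+\big)^2 .$$
So $Q'(p)$ does affect the skewness of the outputs, but a change in the tail can offset the effect. That change disturbs the higher cumulants, which can in turn be offset by higher derivatives of $Q$ at $p$. The proof, which does not rely on this expansion, makes a number of such adjustments proportional to $m$ while remaining in $\mathcal F$.

**Proposition 2.** *Under Assumption 1, for every design, every $m\ge m_0$ and every $n$ with $kn\le e^{cm}$,*
$$c\Big(\frac1{m^2}+\frac1{kN}\Big)\le\mathrm{EMSE}(n,m)\le C\|w\|_1^2\Big(\frac1{m^2}+\frac1N\Big),\qquad N=nm.$$
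*The upper bound is attained by kriging the sample means.*

For a fixed design, the bias and variance terms of Chen and Kim thus have the best possible orders throughout this range. In particular, within the range, an excess MSE of order $1/N$ is attainable if and only if $n=O(N^{1/2})$. The bound $c/m^2$ does not depend on the design or the spatial covariance, so adding design points within the range does not avoid it.

The exponential range cannot be replaced by a superexponential one.

**Proposition 3.** *Suppose that Assumption 1 holds, the design is fixed, and $\delta$ is sufficiently small, depending on $F_0$ and $p$. If $m\to\infty$ and $n\ge e^{Cm}$, then $m^2\,\mathrm{EMSE}(n,m)\to0$.*

**Remark 1.** The predictor behind Proposition 3 reads $Q'(p)$ from the large deviations of the outputs. It uses the fact that members of $\mathcal F$ have a known shape outside $J$. Its purpose is to show that Proposition 2 is sharp, and we do not propose it for practical use.

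#### 3.2.2 VaR outputs retained

Computing $T$ in (2) also produces $V$. Suppose that both are kept. Let $\mathcal V_{(1)}\le\dots\le\mathcal V_{(n)}$ be the ordered VaR outputs at $x_i$, let $\bar{\mathcal Y}(x_i)$ be the mean of the CVaR outputs, and put $\Psi=\psi\circ G^{-1}$. Define
$$\hat Y_i=\bar{\mathcal Y}(x_i)+\frac1{1-p}\sum_{l=1}^{n-1}\Psi(l/n)\big(\mathcal V_{(l+1)}-\mathcal V_{(l)}\big). \tag{4}$$
This correction has no tuning parameter and uses no knowledge of $F_0$.

**Proposition 4.** *Under Assumption 1, for a fixed design, uniformly over $n\ge1$, $\beta$ and $F_1,\dots,F_k\in\mathcal F$,*
$$\mathrm{MSE}\Big(\sum_iw_i\hat Y_i\Big)-\mathrm{MSE}_\infty=\frac1N\Big(\sum_iw_i^2\sigma^2(F_i)+O(m^{-1/2})\Big),$$
*where $\sigma^2(F)=\mathrm{Var}((Z-q)^+)/(1-p)^2$.*

The excess MSE is now $O(1/N)$ for every allocation. As $m\to\infty$, its constant is the one obtained by pooling all $N$ losses at each design point. For instance, take $m$ of order $N^{1/4}$. The minimax excess from CVaR outputs alone is then of order $N^{-1/2}$, whereas (4) gives order $N^{-1}$.

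### 3.3 An example: quadratic loss of two assets

Section 3.3.1 of Chen and Kim [2014] considers a quadratic function of a nondegenerate bivariate normal vector, with positive definite quadratic part. After completing the square, the loss is $L_{\min}+|X|^2$, where $X$ has a bivariate normal density $g$. The loss density at $L_{\min}+y$ is
$$\frac12\int_0^{2\pi}g(\sqrt y\cos\phi,\sqrt y\sin\phi)\,d\phi .$$
This is bounded, positive and analytic for $y>0$, and it decays exponentially. Assumption 1 therefore holds for every $p$ and every parameter value in their design space. Each of these loss distributions has perturbations as in Proposition 1.

## 4 Extension to Two-Level Simulations

In a two-level simulation, each replication generates $n_{\rm out}$ scenarios and averages $n_{\rm in}$ inner runs for each. It then applies (2) to the averages, with $m=n_{\rm out}$. The budget is $N=n\,n_{\rm out}n_{\rm in}$. For a bias of the form $B/n_{\rm in}+C/n_{\rm out}$, Chen and Kim obtain an excess MSE of order $N^{-2/3}$, with $n_{\rm in}$ of order $N^{1/3}$.

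Take $F_0$ standard normal. Let the scenario value at $x_i$ be $Y(x_i)+\sigma_{\rm out}(Z-c_p(F))$ with $Z\sim F\in\mathcal F$ and $\sigma_{\rm out}\in[1,2]$. Let the inner errors be independent $N(0,\sigma_{\rm in}^2)$ with $\sigma_{\rm in}^2\in[0,2]$. The triple $(F,\sigma_{\rm out},\sigma_{\rm in})$ is unknown. Write $\mathrm{EMSE}_2$ for the minimax excess MSE over predictors based on the CVaR outputs.

**Proposition 5.** *In this model, for every design and allocation,*
$$\mathrm{EMSE}_2\ge c\Big(\frac1{n_{\rm in}^2}+\frac1{kn\,n_{\rm out}}\Big).$$
*If $n_{\rm out}\ge m_0$ and $kn\le e^{cn_{\rm out}}$, then also $\mathrm{EMSE}_2\ge c/n_{\rm out}^2$.*

For a fixed design, no such predictor improves on $N^{-2/3}$, and attaining this order forces $n_{\rm in}\asymp N^{1/3}$. In the range of the second bound it also forces $n=O(N^{1/3})$.

**Remark 2.** The first bound is elementary. Its bias part is the familiar confounding of two variance components. The new ingredient is the outer-level bound, which comes from Proposition 1. Methods that use individual inner runs, such as the jackknife of Gordy and Juneja [2010] or the multilevel method of Giles and Haji-Ali [2019], are not covered.

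## 5 Conclusions and Future Work

We have shown that, for CVaR, the bias term of Chen and Kim [2014] is a limitation of the outputs themselves. In the worst case over a small smooth neighborhood of any distribution satisfying Assumption 1, no metamodel fitted to subexponentially many CVaR outputs of a common sample size improves its order. Recording the VaR estimate of each replication is enough to remove it.

Several questions remain. Our constants are not optimized, and we have not identified the critical value of $m^{-1}\log n$ or studied small samples numerically. We do not know whether exponentially many replications suffice when the whole upper tail is unknown. Other topics are heavy-tailed losses, unequal sample sizes, and the corresponding question for initialization bias in queues.

## A Appendix: Proofs

### A.1 Proofs of the lemmas

Members of $\mathcal F$ have uniformly bounded densities and exponential moments. They also satisfy $|F(x)-p|\ge c\min\{1,|x-q|\}$.

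**Proof of Lemma 1.** Let $\bar G(u)=G(u)$ for $u\le p$ and $\bar G(u)=1-G(u)$ for $u>p$. Hoeffding's inequality gives $\bar G(u)\le e^{-2m(u-p)^2}$, and Markov's inequality gives $\bar G(u)\le C\min\{u,1-u\}$. Taking the geometric mean of these bounds,
$$\bar G(F(x))\le C\exp\big(-cm\min\{1,(x-q)^2\}-c|x-q|\big). \tag{5}$$
Hence $\mathbb E(V-q)^4\le Cm^{-2}$.

Let $\hat F$ be the empirical distribution function of the sample. The convex function minimized in (2) has right derivative $(\hat F(q)-p)/(1-p)$ at $q$. Therefore
$$0\le W\le|V-q|\,|\hat F(q)-p|/(1-p),$$
and the Cauchy–Schwarz inequality gives $\mathbb EW^2\le Cm^{-2}$.

We have $\mathbb E(T+W)=c_p(F)$, $T=c_p(\hat F)$, and
$$c_p(F)-c_p(\hat F)=\frac1{1-p}\int\big[(\hat F(x)-p)^+-(F(x)-p)^+\big]dx .$$
Taking expectations gives the exact formula.

Every binomial probability integrates to $1/(m+1)$ over $u\in[0,1]$, so
$$\int_0^1\psi=\frac{j(j+1)}{2m(m+1)}-\frac{(1-p)^2}2=\frac{p(1-p)}{2(m+1)} .$$
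Also $0\le\psi\le\bar G$. By Hoeffding's bound and (5), the levels $u$ with $|u-p|>m^{-1/4}$ contribute $o(1/m)$ to both $\int\psi(u)\,du$ and $\int\psi(F(x))\,dx$. On the remaining levels, $dx=(Q'(p)+O(m^{-1/4}))\,du$. The expansion follows. ∎

**Proof of Lemma 2.** Let all $F_i$ equal a common $F^*$, chosen from $\{F,\tilde F\}$ by a fair coin. Let $\beta=\beta'+c_p(F^*)$ with an independent $\beta'\sim N(0,\lambda)$, and put $Y'=\beta'+M$. The outputs are then $Y'(x_i)+T_{il}$, and the target is $Y'(x_0)+c_p(F^*)$.

Reveal $Y'(x_1),\dots,Y'(x_k)$ to the predictor. Since $Y'$ is independent of $(F^*,\{T_{il}\})$, the Bayes risk becomes
$$\mathrm{Var}\big(Y'(x_0)\mid Y'(x_1),\dots,Y'(x_k)\big)+\mathbb E\,\mathrm{Var}\big(c_p(F^*)\mid\{T_{il}\}\big).$$
The first term equals
$$\min_v\Big\{\lambda\Big(1-\sum_iv_i\Big)^2+\mathrm{Var}\Big(M(x_0)-\sum_iv_iM(x_i)\Big)\Big\},$$
which tends to $\mathrm{MSE}_\infty$ as $\lambda\to\infty$.

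For the second term, any number $d$ satisfies
$$\tfrac12(d-c_p(F))^2+\tfrac12(d-c_p(\tilde F))^2\ge\tfrac14(c_p(F)-c_p(\tilde F))^2 .$$
Integrate this against the minimum of the two laws of $\{T_{il}\}$, whose total mass is $1-d_{TV}$. ∎

### A.2 Proof of Proposition 1

We build a path of distributions along which the characteristic function of $T$ barely moves. To do so, we make its derivative along the path the integral of a total derivative, up to an exponentially small remainder. This follows the deformation idea of Moser [1965]. Step 2 is a truncated Weierstrass division. Step 3 is the majorant argument for Cauchy–Kovalevskaya problems [Nagumo, 1941; Nishida, 1977], which we give in full.

**Step 1: Setup.** An increasing affine change of the loss only changes constants. We may thus assume
$$Q_0(p)=0,\qquad p\int_p^1Q_0=1 .$$
The functions $1,Q_0,Q_0^2$ are linearly independent on $(p+\delta/2,p+\delta)$. Hence there is a smooth $b$, compactly supported in that interval, with
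$$\int b=\int bQ_0=0,\qquad\int bQ_0^2=2 . \tag{6}$$
Let $\chi$ be smooth, supported in $(-1,1)$, and equal to one on $[-\frac12,\frac12]$.

Let $\rho\in(0,\delta/2)$ be a small number, to be fixed in Step 2. Until then, constants do not depend on $\rho$. Put $D=\lfloor\rho^3m\rfloor$, and take $m$ large enough that $D\ge2$. We always write $u=p+\rho z$.

For a scalar $\theta$ and polynomials $y(z)$, $H(z)$ of degree at most $D$, define
$$Q(u)=Q_0(u)+\theta b(u)+\rho(\chi y)'(z),\qquad h(u)=b(u)+\rho(\chi H)'(z). \tag{7}$$
If $y$ depends on $\theta$ and $dy/d\theta=H$, then $\partial_\theta Q=h$. For real $|z|\le\frac12$, set
$$X(z,t)=e^{\rho tQ(u)},\qquad A(z,t)=\int_u^1e^{\rho tQ(v)}dv,\qquad B(z,t)=\rho^{-2}\int_u^1h(v)e^{\rho tQ(v)}dv .$$
For a polynomial $K(z,t)$, define
$$P=\frac{pA-(1-p)uX}\rho,\qquad\mathcal LK=PK+\frac{uA}{m\rho^2}\,\partial_zK .$$
Since $\partial_zA=-\rho X$, we have
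$$\partial_z\big(u^rA^jK\big)=m\rho^2\,u^{r-1}A^{j-1}\,\mathcal LK. \tag{8}$$
Notice also that $A(0,0)=1-p$ and $P(0,0)=0$.

For $2\le s\le3$ and a power series $f=\sum f_{\mu\nu}z^\mu t^\nu$, let
$$\|f\|_s=\sum|f_{\mu\nu}|\,s^\mu6^\nu,\qquad[y]_s=|y(0)|+\|y'\|_s .$$
The norm $\|\cdot\|_s$ is submultiplicative. The following facts are checked on monomials, except for the last, which is Cauchy's estimate.

- $\|\int_0^zf\|_s\le3\|f\|_s$ and $\|\int_0^zH'f\|_s\le\|H\|_s\|f\|_s$.
- $\|\partial_zK\|_s\le D\|K\|_s$ if $\deg K\le D$.
- On $[-1,1]$, $|H^{(i)}|\le C_i\|H\|_s$ and $|y^{(i)}|\le C_i[y]_s$ for each $i\ge0$.
- $[H]_s\le\|H\|_{s'}/(s'-s)$ for $2\le s<s'\le3$.
- $\|f\|_s\le2\sup_{|t|\le12}|f(t)|$ if $f$ is a holomorphic function of $t$ alone on that disc.

Call a pair $(\theta,y)$, possibly complex, *$s$-admissible* if $|\theta|/\rho^2+[y]_s<1$.

**Step 2: Choice of the velocity.** Let $(\theta,y)$ be $s$-admissible. Here $O(a)$ denotes a series of norm at most $Ca$, uniformly in $m$, $s$, $\theta$, $y$ and small $\rho$.

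We have $X=\exp(\rho^2t\,g(z))$, where $g(z)=Q_0(p+\rho z)/\rho+y'(z)$. Analyticity and $Q_0(p)=0$ give $\|g\|_s\le C$. Hence $X=1+O(\rho^2)$.

Next, $\int_p^1Q=1/p-\rho^2y(0)$. The exponential moment then gives $A(0,t)=1-p+\rho t/p+O(\rho^2)$. Since $A=A(0,t)-\rho\int_0^zX$, we obtain
$$A=1-p+\rho(t/p-z)+O(\rho^2),\qquad P=t-z+O(\rho). \tag{9}$$

Splitting the integral that defines $B$ gives
$$B=\rho^{-2}\int b\,e^{\rho t(Q_0+\theta b)}-H(z)+\int_0^1(\chi H)'(z')\big(e^{\rho tQ(p+\rho z')}-1\big)dz'-\int_0^zH'(X-1).$$
By (6) and $|\theta|<\rho^2$, the first term is $t^2+O(\rho)$. Since $|Q|\le C\rho$ on $[p,p+\rho]$ and $X-1=O(\rho^2)$, the last two terms are $O(\rho^2\|H\|_s)$.

Let $K$ have total degree at most $D-1$. Using (9) and $D/(m\rho^2)\le\rho$, we find
$$B-\mathcal LK=t^2-H-(t-z)K+f_0+\mathcal E(H,K). \tag{10}$$
Here $f_0=O(\rho)$ does not depend on $(H,K)$, and $\mathcal E$ is linear with
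$$\|\mathcal E(H,K)\|_s\le C\rho\,(\|H\|_s+\|K\|_s).$$

Every polynomial $f$ of total degree at most $D$ can be written uniquely as $H(z)+(t-z)K(z,t)$. For $f=z^\mu t^\nu$, the solution is
$$H=z^{\mu+\nu},\qquad K=z^\mu\sum_{i<\nu}z^it^{\nu-1-i}.$$
It follows that $\|H\|_s+\|K\|_s\le\frac43\|f\|_s$ in general.

Now require all terms of total degree at most $D$ in (10) to vanish. For small $\rho$, a Neumann series shows that this finite linear system has a unique solution. Since $t^2=z^2+(t-z)(t+z)$, the solution satisfies
$$\|H-z^2\|_s+\|K-t-z\|_s\le C\rho\le1 .$$
We fix such a $\rho$, independently of $m$ and $s$. Then
$$\|H\|_s\le10,\qquad\|K\|_s\le10,\qquad|\partial_zK(0,0)-1|\le\tfrac12 . \tag{11}$$
The remainder $R=B-\mathcal LK$ has norm at most $C$ and contains only terms of degree above $D$. Therefore
$$R(0,0)=0,\qquad|R(z,t)|\le C2^{-D}\quad\text{for }|z|\le1,\ |t|\le1. \tag{12}$$

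The linear system does not involve $s$, and its coefficients are holomorphic in $(\theta,y)$. Thus $H=H(\theta,y)$ is a single holomorphic map, with $\|H\|_s\le10$ on the $s$-admissible ball for each $s\in[2,3]$. It is real when $(\theta,y)$ is real.

**Step 3: The path exists for a time independent of $m$.** We solve
$$dy/d\theta=H(\theta,y),\qquad y(0)=0,$$
by a power series $y=\sum_{l\ge1}y_l\theta^l$. The polynomial $l\,y_l$ is the coefficient of $\theta^{l-1}$ in $H(\theta,y(\theta))$, which involves only $y_1,\dots,y_{l-1}$.

By Cauchy's estimate and the polarization inequality, the symmetric $d$-linear Taylor coefficient of $H$ at the origin has norm at most $10\,d^d/d!\le10\,e^d$. Here the domain carries the norm $|\theta|/\rho^2+[y]_s$ and the range carries $\|\cdot\|_s$.

Let $a(\theta)=\sum_{l\ge1}a_l\theta^l$ be the analytic solution near zero of
$$a=\frac{10e\,\theta}{1-e(\theta/\rho^2+a)},\qquad a(0)=0.$$
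It exists by the implicit function theorem, has nonnegative coefficients, and does not depend on $m$. We claim that
$$[y_l]_s\le a_l(3-s)^{-l},\qquad2\le s<3. \tag{13}$$

For $l=1$, this follows from $\|H(0,0)\|_3\le10\le a_1$. Let $l\ge2$ and assume (13) for smaller indices. Substituting in the Taylor series of $H$, and using $3-s'\le1$, gives for $2\le s'<3$
$$\|l\,y_l\|_{s'}\le(3-s')^{1-l}\times\Big(\text{coefficient of }\theta^{l-1}\text{ in }\frac{10}{1-e(\theta/\rho^2+a(\theta))}\Big)=\frac{a_l}e(3-s')^{1-l}.$$
Take $s'=s+(3-s)/l$. Since $(1-1/l)^{1-l}\le e$,
$$[l\,y_l]_s\le\frac l{3-s}\cdot\frac{a_l}e\cdot e\,(3-s)^{1-l},$$
which proves (13).

Now take $s=2$. There is $\theta_0>0$, independent of $m$, such that for $|\theta|\le\theta_0$ the series converges, is $2$-admissible, solves the equation, and satisfies $[y(\theta)]_2\le C|\theta|$.

For $0\le\theta\le\theta_0$, let $Q_\theta$ be given by (7) with $y=y(\theta)$. Then $Q_\theta-Q_0$ is real, smooth and supported in $J$, with $C^\ell$ norm at most $C\theta$. After decreasing $\theta_0$, each $Q_\theta$ is the quantile function of some $F_\theta\in\mathcal F$.

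**Step 4: The CVaR moves.** By (11), (12) and $P(0,0)=0$,
$$\frac d{d\theta}c_p(F_\theta)=\frac{\rho^2B(0,0)}{1-p}=\frac{\rho^2(\mathcal LK)(0,0)}{1-p}=\frac pm\,\partial_zK(0,0)\ge\frac p{2m}.$$
Thus $F^{(m)}=F_{\theta_0}$ satisfies the first assertion.

**Step 5: The output law barely moves.** Generate the losses as $Q_\theta$ of uniform variables, and let $U$ be the $r$th smallest of these. Its density is $C_mu^{r-1}(1-u)^j$, where $C_m=r\binom mr$. Given $U=u$, the $j$ larger uniforms are distributed as an i.i.d. uniform sample on $(u,1)$.

Put $S=jT$ and, for real $\omega$, $t=\mathrm i\omega/\rho$. Then
$$\varphi_\theta(\omega):=\mathbb E\big[e^{\mathrm i\omega S};\,|U-p|\le\rho/2\big]=C_m\rho\int_{-1/2}^{1/2}u^{r-1}A^j\,dz .$$

*Low frequencies.* Let $|\omega|\le\rho$. We have $\partial_\theta A=\rho^3tB$ and $B=\mathcal LK+R$. By (8),
$$\partial_\theta\varphi_\theta=j\rho^4t\,C_m\Big\{\frac1{m\rho^2}\Big[u^rA^jK\Big]_{z=-1/2}^{z=1/2}+\int_{-1/2}^{1/2}u^{r-1}A^{j-1}R\,dz\Big\}.$$
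Here $|A|\le1-u$. At the endpoints $u=p\pm\rho/2$, Hoeffding's inequality gives
$$C_mu^r(1-u)^j=r\Pr\{\mathrm{Bin}(m,u)=r\}\le re^{-m\rho^2/2}.$$
Also $C_m\rho\int_{-1/2}^{1/2}u^{r-1}(1-u)^{j-1}dz\le(1-p-\delta)^{-1}$. With (11) and (12), integration over $\theta$ yields
$$|\varphi_{\theta_0}(\omega)-\varphi_0(\omega)|\le Cm\big(e^{-m\rho^2/2}+2^{-D}\big)\le Ce^{-cm}.$$

*High frequencies.* Let $|\omega|\ge\rho$. On $(p+\delta,1)$ we have $Q_\theta=Q_0$. The characteristic function of a density has modulus below one away from the origin, and it vanishes at infinity. Hence, for some $\gamma>0$,
$$\Big|\int_{p+\delta}^1e^{\mathrm i\omega Q_0}\Big|\le1-p-\delta-\gamma .$$
It follows that $|A|/(1-u)\le1-\gamma$. As a function of $\omega$, $A/(1-u)$ is the characteristic function of a uniformly bounded density, so its $L^2$ norm is at most $C$. By Minkowski's inequality, the $L^2$ norm of $\varphi_\theta$ over $|\omega|\ge\rho$ is at most $C(1-\gamma)^{j-1}$.

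*Conclusion.* By Plancherel's theorem, the subprobability densities with transforms $\varphi_0$ and $\varphi_{\theta_0}$ differ by at most $Ce^{-c'm}$ in $L^2$, for some $c'>0$. Their $L^1$ distance on $[-e^{c'm},e^{c'm}]$ is therefore at most $Ce^{-c'm/2}$. Their mass outside this interval is at most $Cme^{-c'm}$, because $\mathbb E|S|\le Cm$. Finally, $\Pr\{|U-p|>\rho/2\}\le2e^{-m\rho^2/2}$. Adding these bounds proves the second assertion for large $m$. ∎

### A.3 Proofs of the results on prediction

**Proof of Proposition 2.** Let $c'$ be the constant in Proposition 1. If $kn\le e^{c'm/2}$ and $m$ is large, the two product laws are within total variation distance $kn\,e^{-c'm}\le\frac12$. Lemma 2 gives $\mathrm{EMSE}\ge c/m^2$.

Next, fix a smooth nonzero $h\ge0$ supported in $J$. Compare $Q_0$ with $Q_0+ah$, where $a=c(kN)^{-1/2}$. The CVaRs differ by a constant multiple of $a$. The densities differ by $O(a)$, and only on $Q_0(J)$, where they are bounded below. The Kullback–Leibler divergence between the laws of all $kN$ losses is thus at most $CkNa^2$. For small $c$, Pinsker's inequality and Lemma 2 give $\mathrm{EMSE}\ge c/(kN)$. Averaging the two bounds gives the stated lower bound.

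By Lemma 1, $\mathbb E(\bar{\mathcal Y}(x_i)-Y(x_i))^2\le C(m^{-2}+N^{-1})$. The upper bound follows from (1). ∎

**Proof of Proposition 3.** Translate $F_0$ so that $c_p(F_0)=0$. Let $\mathcal F^\circ$ consist of the members of $\mathcal F$ translated to have CVaR zero. The errors $\mathcal Y_l(x_i)-Y(x_i)$ are copies of $T$ under a member of $\mathcal F^\circ$.

These translations have size at most $\delta/(1-p)$. Put $x_*=Q_0(p+\delta)+\delta/(1-p)$. Every member of $\mathcal F^\circ$ then agrees on $[x_*,\infty)$ with a translate of $F_0$.

*Step 1: Two bounds on the moment generating function.* With $S=jT$, define
$$\Lambda_{m,F}(t)=\frac1m\log\mathbb Ee^{tS},\qquad\Gamma_F(x,t)=(1-p)tx+\log\mathbb Ee^{t(Z-x)^+}.$$
By (2), $S\le jx+\sum_h(Z_h-x)^+$, with equality when exactly $r$ losses are at most $x$. Hence, for $0\le t\le\eta/2$,
$$\Lambda_{m,F}(t)\le\Gamma_F(x,t). \tag{14}$$
Suppose that
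$$F(x)=p\,\mathbb Ee^{t(Z-x)^+}. \tag{15}$$
Then the law tilted by $e^{t(Z-x)^+}$ gives mass $p$ to $(-\infty,x]$. Under this law, exactly $r$ losses are at most $x$ with probability at least $1/(m+1)$, since $r$ is the binomial mode. Thus (15) implies
$$\Lambda_{m,F}(t)\ge\Gamma_F(x,t)-\frac{\log(m+1)}m. \tag{16}$$

As $\delta\to0$, uniformly over $\mathcal F^\circ$, $F(x_*)$ tends to $p$ while $\mathbb Ee^{\eta(Z-x_*)^+/2}$ tends to a limit above one. Take $\delta$ small. By monotonicity in $x$ and continuity in $t$, (15) then has a solution $t\in(0,\eta/2]$ for every $x\in(q,x_*]$.

*Step 2: Identification.* We claim that if $F_m,\tilde F_m\in\mathcal F^\circ$ satisfy
$$\sup_{0\le t\le\eta/2}\big|\Lambda_{m,F_m}(t)-\Lambda_{m,\tilde F_m}(t)\big|\to0$$
along a sequence $m\to\infty$, then $Q_m'(p)-\tilde Q_m'(p)\to0$.

By the Arzelà–Ascoli theorem, it suffices to treat subsequences along which the perturbations converge in $C^1$. Let $F$ and $\tilde F$ be the limit distributions. Step 1 applies to them as well. A uniform change of size $a$ in the quantile function changes $\Lambda_{m,F}(t)$ by at most $ta$, so $\Lambda_{m,F}-\Lambda_{m,\tilde F}\to0$.

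Let $\bar q=\max\{q,\tilde q\}$ and $x\in(\bar q,x_*]$. By (14) and (16), $\Gamma_F(x,t)\le\Gamma_{\tilde F}(x,t)$ at the solution $t$ of (15) for $F$. The reverse inequality holds at the solution for $\tilde F$. Hence equality holds at some $t(x)\in(0,\eta/2]$. Since
$$\mathbb Ee^{t(Z-x)^+}=1+t\int_x^\infty(1-F(v))e^{t(v-x)}dv,$$
this means that
$$\int_x^\infty(F-\tilde F)(v)\,e^{t(x)(v-x)}\,dv=0. \tag{17}$$

On $[x_*,\infty)$, the difference $F-\tilde F$ has constant sign, being a difference of translates of $F_0$. By (17) at $x_*$, it vanishes there.

Put $I(x)=\int_x^{x_*}(F-\tilde F)$. Integrating (17) by parts gives $|I(x)|\le C\int_x^{x_*}|I|$. Gronwall's inequality yields $I=0$ on $(\bar q,x_*]$. Thus $F=\tilde F$ on $[\bar q,\infty)$, and both equal $p$ at $\bar q$. Their quantile functions agree on $(p,1)$, which proves the claim.

*Step 3: Estimation.* At the design point $x_i$, compute
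$$\hat\Lambda(t)=\frac1m\log\Big(\frac1n\sum_le^{tj(\mathcal Y_l(x_i)-\bar{\mathcal Y}(x_i))}\Big)$$
on an equispaced grid of $m+1$ points in $[0,\eta/2]$.

For $|t|\le\eta$, the exponential moment and Jensen's inequality give $|\Lambda_{m,F}(t)|\le C$. This has two consequences on $[0,\eta/2]$. First, $e^{tS}$ has squared coefficient of variation at most $e^{C'm}$. Second, the convex functions $\Lambda_{m,F}$ are uniformly Lipschitz.

Let $n\ge e^{(C'+1)m}$. By Lemma 1, $\bar{\mathcal Y}(x_i)-Y(x_i)\to0$ in $L^2$. Chebyshev's inequality and a union bound then show that $\hat\Lambda-\Lambda_{m,F}\to0$ in probability, uniformly over the grid and over $\mathcal F^\circ$.

From a countable dense subset of $\mathcal F^\circ$, choose a member whose $\Lambda_m$ minimizes the maximal grid distance to $\hat\Lambda$, up to $1/m$. Call its quantile function $\hat Q$. By Step 2, $\hat Q'(p)-Q'(p)\to0$ in probability, uniformly. The difference is bounded, so it also tends to zero in $L^2$.

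By Lemma 1, $\bar{\mathcal Y}(x_i)+p\hat Q'(p)/(2m)$ estimates $Y(x_i)$ with MSE $o(m^{-2})$. Its error is independent of $M$, so (1) completes the proof. ∎

**Proof of Proposition 4.** Let $B'\sim\mathrm{Bin}(m-1,u)$. Then $G'(u)=m\Pr\{B'=r-1\}$, and
$$\psi'(u)=\Pr\{B'\ge r\}\quad(u<p),\qquad\psi'(u)=-\Pr\{B'\le r-1\}\quad(u>p).$$
For $u<p$, the ratio $|\psi'|/G'$ is a positive combination of positive powers of $u/(1-u)$, so it increases. For $u>p$, it is a positive combination of nonpositive powers, so it does not increase. Both one-sided limits at $p$ are at most $1/G'(p)$. By Stirling's formula, $\Psi$ is therefore Lipschitz with constant at most $Cm^{-1/2}$.

Fix $i$. The estimator (4) is translation equivariant, so we may take the losses at $x_i$ to be the variables $Z\sim F=F_i$. Let $\hat G$ be the empirical distribution function of the $n$ VaR outputs. Since $\Psi(0)=\Psi(1)=0$, the correction in (4) equals $(1-p)^{-1}\int\Psi(\hat G(x))\,dx$. By Lemma 1, replacing $\hat G$ by $G\circ F$ in this integral gives exactly $\mathbb EW$.

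By Minkowski's inequality and (5), the correction differs from $\mathbb EW$ in $L^2$ by at most
$$\frac C{\sqrt m}\int\Big(\frac{\bar G(F(x))}n\Big)^{1/2}dx\le\frac C{m\sqrt n}.$$
The average of the $n$ copies of $W$ is also within $C/(m\sqrt n)$ of $\mathbb EW$ in $L^2$. Consequently, $\hat Y_i$ is within $C(mN)^{-1/2}$ in $L^2$ of
$$q+\frac1{(1-p)N}\sum_{h=1}^N(Z_h-q)^+ .$$
This variable has mean $c_p(F)$ and variance $\sigma^2(F)/N$. Independence across design points and (1) give the result. ∎

### A.4 Proof for two-level simulations

**Proof of Proposition 5.** The proof of Lemma 2 uses only the additive form (3). It therefore applies to any two triples $(F,\sigma_{\rm out},\sigma_{\rm in})$, with CVaR $\sigma_{\rm out}c_p(F)$. Note that $c_p(F_0)>0$. We use three pairs.

First, take $F=F_0$ and let $(\sigma_{\rm out}^2,\sigma_{\rm in}^2)$ be $(1,2)$ or $(1+1/n_{\rm in},1)$. In both cases, $\sigma_{\rm out}Z$ plus the average inner error is $N(0,1+2/n_{\rm in})$. The two laws of $T$ coincide, while the CVaRs differ by at least $c/n_{\rm in}$. This gives the bound $c/n_{\rm in}^2$.

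Second, take $F=F_0$ and $\sigma_{\rm in}=1$, and let $\sigma_{\rm out}$ be $1$ or $1+a$, where $a^2=1/(2kn\,n_{\rm out})$. The Kullback–Leibler divergence is at most $a^2$ per scenario. By Pinsker's inequality, the total variation distance between the laws of all the estimates is at most $\frac12$. This gives the bound $c/(kn\,n_{\rm out})$.

Third, take $\sigma_{\rm out}=1$ and $\sigma_{\rm in}=0$, and use the pair from Proposition 1 with $m=n_{\rm out}$. As in Proposition 2, this gives the bound $c/n_{\rm out}^2$ in the stated range. ∎
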